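# A Short Proof of the Sample Complexity Bounds for Distributionally Robust Learning under $\chi^2$-divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Liu (2023) proved that finite VC dimension characterizes distributionally robust learnability under small $\chi^2$-perturbations, with upper and lower sample complexity bounds in the agnostic and realizable cases. We give a short proof of all four bounds. One symmetrization, applied to the square root of the error, gives both upper bounds. One change of measure gives the lower bounds, apart from a term that comes from a two-point example. The only quoted results are Sauer's lemma and Hoeffding's inequality. The proof covers every perturbation size, and it also recovers the nearly tight agnostic $\chi^2$ rate of Aigner-Horev, Rosenberg and Weiss (2026).

**Keywords:** distributional robustness, PAC learning, VC dimension, $\chi^2$-divergence

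## 1. Introduction

A classifier is often deployed on a population whose subgroups occur in different proportions than in the training data. Distributionally robust learning prepares for this by scoring a classifier on the worst distribution near the training distribution (Duchi and Namkoong, 2021).

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{+1,-1\}$, and fix a perturbation size $\rho\ge0$. The *distributionally robust risk* of $h:\mathcal X\to\mathcal Y$ is

$$R_2(h;P):=\sup\Big\{Q(h(x)\ne y):\ Q\ll P,\ \tfrac12\,\mathbb E_P\big[(dQ/dP-1)^2\big]\le\rho\Big\}.$$

Given a class $\mathcal H$ and a sample $S\sim P^m$ with empirical distribution $P_m$, distributionally robust empirical risk minimization (DRERM) returns any minimizer of $R_2(h;P_m)$ over $\mathcal H$.

For a class of VC dimension $d$, Zhou and Liu (2023), hereafter ZL, placed the agnostic sample complexity between $\Omega(d/\varepsilon^2)$, for small $\rho$, and $\tilde O(d/\varepsilon^4)$. They placed the realizable one between $\Omega(d/\varepsilon)$ and $\tilde O(d/\varepsilon^2)$. Each of the four bounds has its own proof.

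Aigner-Horev et al. (2026) closed both gaps up to logarithms, for all Cressie–Read divergences of order greater than one. They start, as we do, from the fact that the robust risk is a monotone function of the ordinary error (Hu et al., 2018). They bound the increments of that function in two regimes, and combine the result with a known scale-sensitive VC inequality. This leaves a question about the proof:

> *Can the characterization and its four bounds be proved briefly, with no division into error regimes and no imported learning theorem?*

We show that they can. The argument has two parts.

- **Upper bounds.** The robust risk is Lipschitz in the *square root* of the error, and a short calculation shows that this square root converges uniformly. This gives $\tilde O((1+\rho)d/\varepsilon^2)$ in both cases.
- **Lower bounds.** We compare the learner's behavior on true labels and on coin flips. Cauchy–Schwarz in one direction gives the dependence on $d$ in both cases. In the other direction it gives the agnostic dependence on the confidence.

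Definitions are in §2, and the results are stated in §3 and §4. After an overview in §5, we prove the agnostic lower bound in §6 and discuss earlier proofs in §7. The appendices contain the remaining proofs and the two quoted facts.

## 2. Problem Setup

A learning rule $\mathcal A$ maps samples to predictors, which need not lie in $\mathcal H$. We write $\mathrm{er}(h;P)=P(h(x)\neq y)$. Logarithms are natural. As in ZL, the predictors and suprema that occur are taken to be measurable.

**Definition 1 (Agnostic Sample Complexity)** *For $\varepsilon,\delta\in(0,1)$, let $\mathcal M_{AG}(\varepsilon,\delta)$ be the least $m$, or $\infty$ if there is none, such that some rule $\mathcal A$ satisfies, for all $P$,*

$$\mathbb P_{S\sim P^m}\Big[R_2(\mathcal A(S);P)\le\inf_{h\in\mathcal H}R_2(h;P)+\varepsilon\Big]\ge1-\delta .$$

**Definition 2 (Realizable Sample Complexity)** *Define $\mathcal M_{RE}(\varepsilon,\delta)$ in the same way, but require the guarantee only when $R_2(h^*;P)=0$ for some $h^*\in\mathcal H$.*

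Thus $\mathcal M_{RE}\le\mathcal M_{AG}$. In either case, $\mathcal H$ is *distributionally robustly learnable* if its sample complexity is bounded by a polynomial in $1/\varepsilon$ and $1/\delta$.

**Definition 3 (VC Dimension)** *A finite set is shattered if $\mathcal H$ realizes all its labelings, and $\mathrm{vc}(\mathcal H)$ is the supremum of the sizes of shattered sets. The growth function $\tau_{\mathcal H}(n)$ is the largest number of labelings that $\mathcal H$ realizes on a sequence of $n$ points.*

## 3. Agnostic Case

The perturbation enters the proofs only through the following known formula (see §7). Put

$$\phi(p):=\min\Big\{1,\ p+\sqrt{2\rho\,p(1-p)}\Big\},\qquad L:=2+\sqrt{2\rho}.$$

**Proposition 4 (Closed Form)** *For all $h$ and $P$, we have $R_2(h;P)=\phi(\mathrm{er}(h;P))$. The function $\phi$ is nondecreasing on $[0,1]$, and*

$$|\phi(q)-\phi(p)|\le L\,|\sqrt q-\sqrt p|.\tag{1}$$

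**Theorem 5** *Let $\mathrm{vc}(\mathcal H)=d<\infty$, $\rho\ge0$ and $\varepsilon,\delta\in(0,1)$. Every DRERM rule meets the guarantee of Definition 1 when*

$$m\ \ge\ m_0:=\frac{32L^2}{\varepsilon^2}\Big(2d\log\frac{8L}{\varepsilon}+\log\frac2\delta\Big).$$

*In particular, $\mathcal M_{AG}(\varepsilon,\delta)\le\lceil m_0\rceil$.*

Both statements are proved in Appendix A.

**Remark 6** *This implies ZL's Theorem 7, whose hidden constant depends on $\rho$. It replaces $\varepsilon^{-4}$ by $\varepsilon^{-2}$ and removes the term that diverges as $\rho\to0$.*

**Theorem 7** *Suppose that $\mathcal H$ shatters $d\ge1$ points. If $\rho\le1/2$ and $\varepsilon,\delta\in(0,1/8]$, then*

$$\mathcal M_{AG}(\varepsilon,\delta)\ge\frac{d+\log(1/\delta)}{384\,\varepsilon^2}.\tag{2}$$

*If $\rho<(3-2\sqrt2)/2$, $\varepsilon\in(0,1/\sqrt2)$ and $\delta\in(0,1)$, then*

$$\mathcal M_{AG}(\varepsilon,\delta)\ge\frac{\log(1/(4\delta))}{2\varepsilon^2}.\tag{3}$$

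The proof is in §6.

**Remark 8** *ZL's Theorem 9 is an $\Omega$-statement for $\rho<(3-2\sqrt2)/2$, obtained from two explicit bounds. One is (3). The other is a lower bound smaller than $d/(512\varepsilon^2)$, for $\varepsilon<1/(8\sqrt2)$ and $\delta\le1/8$, and it follows from (2). Some restriction on the range is unavoidable: on a one-point domain, copying one observed label shows that $\mathcal M_{AG}(\varepsilon,1/2)\le1$ for every $\varepsilon$.*

## 4. Realizable Case

The upper bound is a special case of Theorem 5.

**Theorem 9** *Under the assumptions of Theorem 5, $\mathcal M_{RE}(\varepsilon,\delta)\le\lceil m_0\rceil$, and every DRERM rule achieves this bound.*

**Remark 10** *Let $K=(1+2\rho)/\varepsilon^2$. Since $L^2\le5(1+2\rho)$, we have $m_0\le160K\big(d\log(320K)+\log(2/\delta)\big)$. This is at most $20$ times the expression in ZL's Theorem 12, which equals $8K\big(d\log(128eK^2d)+\log(2/\delta)\big)$. That theorem therefore follows, including its dependence on $\rho$.*

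**Theorem 11** *Let $\rho\ge0$ and $u:=\min\{\varepsilon,\,2\varepsilon^2/\rho\}$, with $u=\varepsilon$ when $\rho=0$. If $\mathcal H$ shatters $d$ points, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/100]$, then*

$$\mathcal M_{RE}(\varepsilon,\delta)\ge\frac{d-1}{40u}.\tag{4}$$

*If $|\mathcal H|\ge3$, $\varepsilon\in(0,3/4]$ and $\delta\in(0,1)$, then*

$$\mathcal M_{RE}(\varepsilon,\delta)\ge\frac{\log(1/\delta)}{2u}.\tag{5}$$

The proof is in Appendix B. Since $u\le\varepsilon$, the theorem contains ZL's Theorem 14.

**Corollary 12** *For every $\rho\ge0$, in both the agnostic and the realizable case, $\mathcal H$ is distributionally robustly learnable if and only if $\mathrm{vc}(\mathcal H)<\infty$.*

**Proof** Theorem 5 gives sufficiency. If $\mathrm{vc}(\mathcal H)=\infty$, then (4) holds for every $d$, so both sample complexities are infinite for small $\varepsilon$ and $\delta$. ∎

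**Remark 13** *Let $|\mathcal H|\ge3$, $\varepsilon\le1/8$ and $\delta\le1/100$. Using (2) for $\rho\le1/2$, and (4) and (5) for $\rho>1/2$, gives $\mathcal M_{AG}=\Omega\big((1+\rho)(d+\log(1/\delta))/\varepsilon^2\big)$ with an absolute constant. So Theorem 5 is tight up to the factor $\log(8L/\varepsilon)$.*

## 5. Proof Overviews

**Upper bounds.** For $\rho>0$, the function $\phi$ has infinite slope at $0$, which is also where the empirical error fluctuates least. In the variable $\sqrt p$ these two effects cancel. Moreover, $(\sqrt a-\sqrt b)^2=a+b-2\sqrt{ab}$ is convex in $b$. Jensen's inequality therefore replaces the true error by the error on a second sample, for both tails and all error levels at once.

**Lower bounds.** We hide a random sign vector in the labels of $k$ shattered points. A successful learner recovers three quarters of the signs with probability at least $1-\delta$. If the labels are coin flips, it does so with probability at most $\min\{1/2,e^{-k/8}\}$. The second moments of the likelihood ratios between these two experiments must then be large, and this forces $m$ to be large.

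## 6. Lower Bound in Agnostic Case

Fix distinct points $x_0,x_1,\dots,x_k$, with $k\ge1$, and numbers $w,r\in(0,1]$. For $b\in\{\pm1\}^k$, and also for $b=0$, define

$$P_b(x_0,+1)=1-w,\qquad P_b(x_i,y)=\frac wk\cdot\frac{1+rb_iy}{2}\quad(1\le i\le k,\ y=\pm1).$$

The point $x_0$ is omitted when $w=1$. Let $N$ be the number of $i\in\{1,\dots,k\}$ with $\mathcal A(S)(x_i)\ne b_i$.

**Lemma 14** *Suppose that $\mathbb P_{S\sim P_b^m}[N\le k/4]\ge1-\delta$ for every $b\in\{\pm1\}^k$. Then*

$$(1-\delta)^2\le e^{mwr^2-k/8}.\tag{6}$$

*If $w=1$ and $r^2\le1/2$, then also*

$$1/4\le\delta\,e^{2mr^2}.\tag{7}$$

**Proof** Draw $b$ uniformly from $\{\pm1\}^k$. Let $\mu$ be the law of $(b,S)$ when $S\sim P_b^m$, and let $\nu$ be its law when $S\sim P_0^m$ independently of $b$. Put $E=\{N\le k/4\}$, so that $\mu(E)\ge1-\delta$.

Under $\nu$, the variable $N$ is binomial with parameters $k$ and $1/2$. Hence $\nu(E)\le e^{-k/8}$ by Hoeffding's inequality, and $\nu(E^c)\ge1/2$ by symmetry.

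Apply Cauchy–Schwarz, summing over the support of $\nu$. For each $b$ the sum factors over the $m$ examples, so

$$\mu(E)^2\le\nu(E)\sum\frac{\mu^2}{\nu}=\nu(E)\Big(1-w+w\,\frac{(1+r)^2+(1-r)^2}{2}\Big)^m=\nu(E)(1+wr^2)^m .$$

This gives (6). When $w=1$ and $r^2\le1/2$, the two laws have the same support, and in the same way

$$\nu(E^c)^2\le\mu(E^c)\sum\frac{\nu^2}{\mu}=\mu(E^c)\Big(\frac1{1-r^2}\Big)^m\le\delta(1+2r^2)^m.$$

This gives (7). ∎

**Proof of Theorem 7** Let $\mathcal A$ meet Definition 1 with $m$ examples. Take $w=1$ and shattered points $x_1,\dots,x_k$. The least error in $\mathcal H$ under $P_b$ is $p^*=(1-r)/2$, and

$$\mathrm{er}(\mathcal A(S);P_b)=p^*+rN/k .$$

For (2), take $k=d$ and $r=4\varepsilon\le1/2$. Since $\rho\le1/2$, on $[0,1/2]$ we have $\phi(p)-p=\sqrt{2\rho p(1-p)}$, which is nondecreasing there. If $N>k/4$, then $q:=\min\{1/2,\ p^*+rN/k\}$ exceeds $p^*+\varepsilon$, and the excess robust risk is at least

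$$\phi(q)-\phi(p^*)\ge q-p^*>\varepsilon .$$

So Lemma 14 applies. Multiplying (6) and (7), and using $\delta\le1/8$, we get

$$e^{48m\varepsilon^2-d/8}\ge\frac{(1-\delta)^2}{4\delta}\ge\frac1{6\delta}\ge\delta^{-1/8}.$$

Taking logarithms gives (2).

For (3), take $k=1$ and $\varepsilon<r<1/\sqrt2$. The assumption on $\rho$ gives $(1+r)/2<1/(1+2\rho)$, so the truncation in $\phi$ is inactive at $(1\pm r)/2$. A wrong label therefore costs $\phi(\frac{1+r}2)-\phi(\frac{1-r}2)=r>\varepsilon$. Apply (7) and let $r\downarrow\varepsilon$. ∎

## 7. Discussion

The contribution of this paper is the proof. The orders of growth above are already known from ZL and Aigner-Horev et al. (2026).

**Comparison with Zhou and Liu (2023).** Their agnostic upper bound uses a duality theorem, a bound on the dual variable, Rademacher complexity and contraction. Their realizable upper bound uses a separate robust $\varepsilon$-net theorem. Proposition 4 and Lemma 15 below replace both arguments. Their agnostic lower bound has separate proofs for $d$ and $\delta$, which use Slud's inequality, the optimality of majority vote, and a conversion from expectation to probability. The realizable dimension bound needs a third argument. Lemma 14 replaces all three.

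**Comparison with Aigner-Horev et al. (2026).** This is the closest work, and it contains the formula for $\phi$. Its agnostic upper bound distinguishes whether the error is above or below its own sampling deviation. It then substitutes a known scale-sensitive VC bound and maximizes over the error level, with a refinement for large $\rho$. For the $\chi^2$-divergence, inequality (1) removes the two regimes, the maximization and the refinement. It also calls for a form of uniform convergence that can be proved in a few lines instead of quoted. Their results go further in two respects that are not part of ZL's theorem and that we do not reprove: they treat other divergences, and they remove the realizable logarithm by using an optimal classical learner.

**Origins of the ingredients.**

- The monotone relation between robust and ordinary error is due to Hu et al. (2018). The Cauchy–Schwarz step in Proposition 4 is the mean-plus-standard-deviation bound used by Duchi and Namkoong (2019).
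- Lemma 15 is a form of the relative deviation inequality (see Anthony and Shawe-Taylor, 1993), and uses the double sample of Vapnik and Chervonenkis (1971). Portier (2026) proves such inequalities through Jensen's inequality and an exponential moment, as we do, and his Theorem 1 implies Lemma 15 with $5/2$ in place of $\sqrt2$. His proof needs a convexity lemma, a bound for each tail, and a separate argument for zero empirical error. The square root avoids these steps. The Gaussian identity in our proof is a standard device for sub-Gaussian variables.
- The distributions $P_b$ are classical (Ehrenfeucht et al., 1989; Anthony and Bartlett, 1999, Chapter 5). Comparison with an uninformative reference law is a known method for lower bounds (Guntuboyina, 2011; Chen et al., 2016). The two-point argument for (5) is that of Blumer et al. (1989), which ZL also use.

## Appendix A. Proofs of Upper Bound

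**Proof of Proposition 4** Let $A=\{h(x)\ne y\}$ and $p=P(A)$. For an admissible $Q$ with density $g=dQ/dP$, Cauchy–Schwarz gives

$$Q(A)-p=\mathbb E_P[(g-1)(\mathbb 1_A-p)]\le\sqrt{2\rho\,p(1-p)} .$$

Hence $Q(A)\le\phi(p)$. If $p\in\{0,1\}$, then $Q=P$ attains this bound. Otherwise it is attained by the density equal to $\phi(p)/p$ on $A$ and $(1-\phi(p))/(1-p)$ off $A$. This density is admissible because

$$\mathbb E_P[(g-1)^2]=\frac{(\phi(p)-p)^2}{p(1-p)}\le2\rho .$$

The function $\phi$ is concave and attains its maximum at $1$, so it is nondecreasing. For (1), let $p\le q$. There is nothing to prove if $\phi(p)=1$. Otherwise, using $1-q\le1-p$,

$$\phi(q)-\phi(p)\le(q-p)+\sqrt{2\rho(1-p)}\,(\sqrt q-\sqrt p)\le L(\sqrt q-\sqrt p).\qquad∎$$

**Lemma 15** *Write $p_h=\mathrm{er}(h;P)$ and $\hat p_h=\mathrm{er}(h;P_m)$. For every $t>0$,*

$$\mathbb P\Big[\sup_{h\in\mathcal H}\big|\sqrt{\hat p_h}-\sqrt{p_h}\big|>t\Big]\le\sqrt2\;\tau_{\mathcal H}(2m)\,e^{-mt^2/4}.$$

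**Proof** Draw an independent second sample $(x_i',y_i')_{i\le m}$, with empirical errors $\hat p'_h$. Let $a_h\in\{-1,0,1\}^m$ have coordinates $\mathbb 1[h(x_i)\ne y_i]-\mathbb 1[h(x_i')\ne y_i']$. Put $v_h=a_h/\|a_h\|_2$, or $v_h=0$ if $a_h=0$. Then

$$\langle\mathbf 1,a_h\rangle=m(\hat p_h-\hat p_h'),\qquad\|a_h\|_2^2\le m(\hat p_h+\hat p'_h)\le m\Big(\sqrt{\hat p_h}+\sqrt{\hat p'_h}\Big)^2,$$

and so $m\big(\sqrt{\hat p_h}-\sqrt{\hat p'_h}\big)^2\le\langle\mathbf 1,v_h\rangle^2$. With $\sigma$ uniform on $\{\pm1\}^m$ and independent of the samples,

$$\mathbb E\sup_h e^{\frac m4(\sqrt{\hat p_h}-\sqrt{p_h})^2}\le\mathbb E\sup_h e^{\frac m4(\sqrt{\hat p_h}-\sqrt{\hat p'_h})^2}\le\mathbb E\sup_h e^{\langle\mathbf 1,v_h\rangle^2/4}=\mathbb E\sup_h e^{\langle\sigma,v_h\rangle^2/4}.\tag{8}$$

The first step is Jensen's inequality: $\mathbb E\hat p'_h=p_h$, and the exponent is convex in $\hat p_h'$. The last step holds because exchanging the $i$th examples of the two samples preserves their law and negates the $i$th coordinate of every $v_h$.

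Given the samples, $v_h$ takes at most $\tau_{\mathcal H}(2m)$ values $v$, each with $\|v\|_2\le1$. Let $G$ be a standard Gaussian. From $\mathbb Ee^{\lambda G}=e^{\lambda^2/2}$ and $\cosh\lambda\le e^{\lambda^2/2}$,

$$\mathbb E_\sigma e^{\langle\sigma,v\rangle^2/4}=\mathbb E_G\prod_{i=1}^m\cosh\frac{Gv_i}{\sqrt2}\le\mathbb E_Ge^{G^2/4}=\sqrt2 .$$

Bounding the last supremum in (8) by a sum gives $\sqrt2\,\tau_{\mathcal H}(2m)$. Markov's inequality finishes the proof. ∎

**Proof of Theorems 5 and 9** Let $t=\varepsilon/(2L)$ and $s=t^2/16\le1$. By Sauer's lemma,

$$\tau_{\mathcal H}(2m)\le\sum_{i\le d}\binom{2m}i\le s^{-d}(1+s)^{2m}\le s^{-d}e^{mt^2/8}.$$

For $m\ge m_0$, the probability in Lemma 15 is therefore at most

$$\sqrt2\,(8L/\varepsilon)^{2d}\,e^{-m\varepsilon^2/(32L^2)}\le\delta .$$

Outside that event, Proposition 4 gives $|R_2(h;P_m)-R_2(h;P)|\le\varepsilon/2$ for all $h\in\mathcal H$. A DRERM output $\hat h$ exists, since $\phi(\hat p_h)$ takes finitely many values. For every $h\in\mathcal H$, it satisfies

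$$R_2(\hat h;P)\le R_2(\hat h;P_m)+\varepsilon/2\le R_2(h;P_m)+\varepsilon/2\le R_2(h;P)+\varepsilon.\qquad∎$$

## Appendix B. Proof of Lower Bound in Realizable Case

**Proof of Theorem 11** If $\phi(p)\le\varepsilon\le3/4$, then $p\le\varepsilon$ and $\rho p/2\le2\rho p(1-p)\le\varepsilon^2$, so $p\le u$. Also $\phi(0)=0$. Hence, whenever the labels come from a member of $\mathcal H$, a rule meeting Definition 2 with $m$ examples has ordinary error at most $u$ with probability at least $1-\delta$.

For (4), assume $d\ge2$. Use the distributions of §6 on a shattered set $\{x_0,\dots,x_k\}$, with $k=d-1$, $r=1$ and $w=4u$. Each $P_b$ with $b\in\{\pm1\}^k$ is labeled by a member of $\mathcal H$. The rule's error is at least $4uN/k$, so Lemma 14 applies. By (6),

$$4um\ge k/8+2\log0.99\ge k/10 .$$

For (5), note that among three distinct hypotheses there are two, $h_1$ and $h_2$, that are not negatives of each other. They agree at some point $x$ and differ at some point $x'$. Give $x'$ mass $w\in(u,1)$, and give $x$ the rest. On the sample consisting of $m$ copies of $(x,h_1(x))$, the rule's output differs at $x'$ from one of $h_1,h_2$. Let that hypothesis supply the labels. The error then exceeds $u$ with probability at least $(1-w)^m$. Letting $w\downarrow u$ and using $u\le3/4$, we obtain

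$$\delta\ge(1-u)^m\ge e^{-2um}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

The two quoted facts are standard (Sauer, 1972; Hoeffding, 1963).

**Lemma 16 (Sauer's Lemma)** *If $\mathrm{vc}(\mathcal H)=d$, then $\tau_{\mathcal H}(n)\le\sum_{i=0}^d\binom ni$ for all $n$.*

**Lemma 17 (Hoeffding's Inequality)** *If $N$ is binomial with parameters $k$ and $1/2$, then $\mathbb P[N\le k/2-a]\le e^{-2a^2/k}$ for all $a\ge0$.*
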